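\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\sign}{sign}
\newenvironment{Proof}{\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\begin{document}
\title{Rescaled Pure Greedy Algorithms with Best Possible Constants in Hilbert and Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, after a change of its scaling factor, the Rescaled Pure Greedy Algorithm in a Hilbert space has at every step exactly the worst case error of best $m$-term approximation on the convex hull of a dictionary. In Banach spaces with modulus of smoothness $\rho(u)\le\gamma u^q$, a change of its step size gives the error $C_q\gamma^{1/q}m^{1/q-1}$ with an explicit $C_q$ that no $m$-term approximation can improve. In $L_p$, $1<p<\infty$, we find the best asymptotic constant among all methods that select dictionary elements by linear functionals, and show that the rescaled algorithm attains it.
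\end{abstract}
\maketitle

\section{Introduction}

A greedy algorithm approximates an element $f$ of a Banach space $X$ by selecting elements of a dictionary $\cD$ one at a time, so that its $m$-th output $f_m$ involves at most $m$ of them. Such algorithms are usually compared on the class $\cA_1(\cD)$, whose unit ball is the closed convex hull of $\pm\cD$. In this introduction, $M$ denotes the norm of $f$ in that class.

In a Hilbert space, the Pure Greedy Algorithm ({\bf PGA}) misses the optimal order $m^{-1/2}$, see \cite{KS} for its exact exponent, while the Relaxed and the Orthogonal Greedy Algorithms reach it \cite{DT}. Petrova \cite{P} discovered that it is enough to follow each step of the {\bf PGA} by projecting $f$ onto the line through the current approximant. For this Rescaled Pure Greedy Algorithm ({\bf RPGA}), she proved
\begin{equation}\label{old}
\|f-f_m\|\le Mm^{-1/2}\qquad\text{and}\qquad \|f-f_m\|\le c(\gamma,q)Mm^{-1/q'},\quad q':=\frac q{q-1},
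\end{equation}
in Hilbert spaces and in Banach spaces with modulus of smoothness $\rho(u)\le\gamma u^q$, respectively, together with weak versions. For large $m$, her proof gives the constant $(q')^{1/q'}(2q\gamma)^{1/q}$ in the second estimate.

Dereventsov and Temlyakov \cite{DeT} obtained the same order for a wide family of algorithms. Temlyakov's survey \cite[Chapter I, \S3]{T} records bounds with constants $C\gamma^{1/q}$ for the Chebyshev algorithm and the algorithm with free relaxation, and notes that their sharpness is not known. In Hilbert spaces, Barron, Cohen, Dahmen and DeVore \cite{BCDD} proved the bound $(M^2-\|f\|^2)^{1/2}m^{-1/2}$ for a relaxed algorithm. Related algorithms are studied in \cite{CB,BG}. Faster rates require extra assumptions, such as small entropy \cite{SX}.

The orders in \eqref{old} cannot be improved in general. Our aim is to replace both estimates by best possible ones, at the same cost per iteration.

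\begin{itemize}
\item In a Hilbert space, a new scaling factor, which does not involve $M$, gives
\begin{equation}\label{newH}
\|f-f_m\|\le\Big(\frac1{\|f\|^2}+\frac m{M^2-\|f\|^2}\Big)^{-1/2}\le\frac M{1+\sqrt m}.
\end{equation}
For all values of $m$, $\|f\|$ and $M$, the middle term equals the worst case error of best $m$-term approximation. The bound $M/(1+\sqrt m)$ fails for the {\bf RPGA} and for the Orthogonal Greedy Algorithm at every $m\ge2$.

\item If $\rho(u)\le\gamma u^q$, a new step size gives the second estimate in \eqref{old}, and its weak version, for all $m$ with the constant
\begin{equation}\label{K}
K(\gamma,q):=(q\gamma)^{1/q}\big(2^{1/(q-1)}-1\big)^{1/q'}.
\end{equation}
For $q=2$ this is $\sqrt{2\gamma}$, half of the earlier constant, and it is optimal for every $\gamma\ge 1/2$, even for best $m$-term approximation. For $q<2$, the coefficient of $\gamma^{1/q}$ is optimal in the same sense. Our examples for $q<2$ use large $\gamma$, and we do not determine the best constant for each fixed $\gamma$.

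\item In $L_p$, $1<p<\infty$, we find the exact asymptotic error of the best method that selects dictionary elements by linear functionals, for every weakness sequence with $\sum t_k^{q'}=\infty$, $q=\min\{p,2\}$. The rescaled algorithm attains it.
\end{itemize}

Several ingredients come from earlier work. The rescaling step and the scheme of the upper estimates are from \cite{P}, and shrinking the approximant before the selection is used in \cite{BCDD}. As a mere existence statement, \eqref{newH} follows from Maurey's sampling argument \cite{Pis} and multiplication by a scalar; the point here is that a greedy algorithm achieves it. Our constants for $L_p$ are those of the martingale inequalities of Rio \cite{R} and Pinelis \cite{Pin}, and the factor $p-1$ is familiar from upper bounds for the $p$-norm perceptron \cite{GLS}. Building a hard example in response to the queries of a method goes back to Nemirovsky and Yudin \cite{NY}, and martingales are a known source of lower bounds in online learning, see \cite{SST}.

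Notation and a tool for lower estimates are collected in \S\ref{prelim}. Hilbert spaces are treated in \S\ref{H} and \S\ref{WH}, general Banach spaces in \S\ref{B}, and the spaces $L_p$ in \S\ref{Lp}.

\section{Notation and Preliminaries}\label{prelim}

All spaces are real. A dictionary in a Banach space $X$ is a set $\cD$ of unit vectors with dense span. By $\sigma_m(f,\cD)$ we denote the distance from $f$ to the set of linear combinations of $m$ elements of $\cD$. Let $\cA_1(\cD,M)$ be the closure of the set of finite sums $\sum c_k\varphi_k$ with $\varphi_k\in\cD$ and $\sum|c_k|\le M$. The union of these sets is $\cA_1(\cD)$, and $|f|_{\cA_1(\cD)}$ is the least $M$ with $f\in\cA_1(\cD,M)$. For $F\in X^*$, put $\|F\|_\cD:=\sup_{\varphi\in\cD}|F(\varphi)|$. By linearity and continuity,
\begin{equation}\label{dual}
\|f\|\le M,\qquad |F(f)|\le M\|F\|_\cD,\qquad f\in\cA_1(\cD,M).
\end{equation}
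We always assume $f\ne0$, write $e_m:=\|f-f_m\|$, and use the convention $1/0=\infty$. A weakness sequence is a sequence $\{t_k\}\subset(0,1]$. As usual, when an algorithm asks for a maximizer over $\cD$, we assume that one exists.

By a \emph{greedy method} with weakness sequence $\{t_k\}$ we mean any procedure of the following kind. At Step $k$, it forms a nonzero functional $F_k\in X^*$ as an arbitrary function of $f,\varphi_1,\dots,\varphi_{k-1}$, and receives an element $\varphi_k\in\cD$ with
$$
|F_k(\varphi_k)|\ge t_k\|F_k\|_\cD .
$$
Its output $f_m$ lies in $\Span\{\varphi_1,\dots,\varphi_m\}$. Each admissible sequence $\{\varphi_k\}$ is called a realization. The definition covers the {\bf PGA}, the {\bf RPGA}, the orthogonal, Chebyshev and free relaxation algorithms of \cite{Tbook}, and the algorithms below. (Once $f$ lies in the span of the selected elements, further functionals may be chosen arbitrarily.)

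The next lemma gives lower estimates for all greedy methods at once.

\begin{lemma}\label{resist}
Let $X$ be infinite dimensional. Let $u_0,\dots,u_m$ be linearly independent elements of a normed space, with $\|u_0\|<1$ and $\|t_ku_0+u_k\|=1$ for $1\le k\le m$. Suppose that $x_0,\dots,x_m\in X$ can be chosen in turn so that
\begin{itemize}
\item whichever $k$ functionals are named after the choice of $x_0,\dots,x_{k-1}$, they all vanish at $x_k$;
\item $\|\sum c_kx_k\|=\|\sum c_ku_k\|$ for all scalars $c_0,\dots,c_m$.
\end{itemize}
Then, for every greedy method and $\varepsilon>0$, there are a dictionary $\cD$, an element $f\in\cA_1(\cD,1)$ with $\|f\|=\|u_0\|$, and a realization such that
$$
e_m\ge\dist\big(u_0,\Span\{t_ku_0+u_k\}_{k=1}^m\big)-\varepsilon.
$$
\end{lemma}

\begin{Proof}
Let $f:=x_0$, $0<\eta<1-\|u_0\|$ and $\eta_k:=2^{-k}\eta$. We first run the method and define $\cD$ afterwards. At Step $k$, normalize $F_k$ so that $\|F_k\|=1$, and choose $x_k$ in the kernels of $F_1,\dots,F_k$. Take a unit vector $y_k$ with $|F_k(y_k)|\ge1/2$ and $F_k(y_k)F_k(f)\ge0$. Put
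$$
\psi_k:=t_kf+\eta_ky_k+\theta_kx_k,
$$
where $\theta_k>0$ is such that $\|\psi_k\|=1$. Let $\varphi_k$ be an element of $\{\psi_1,\dots,\psi_k\}$ at which $|F_k|$ is largest. Then
$$
b_k:=t_k^{-1}|F_k(\varphi_k)|\ge t_k^{-1}|F_k(\psi_k)|\ge|F_k(f)|+\eta_k/2 .
$$
Now define
$$
\cD:=\{\varphi\in X:\ \|\varphi\|=1,\ |F_k(\varphi)|\le b_k,\ k=1,\dots,m\}.
$$
We have $|F_k(\psi_j)|\le b_k$ for $j\le k$ by the choice of $\varphi_k$, and $|F_k(\psi_j)|\le|F_k(f)|+\eta_j\le b_k$ for $j>k$. Thus all $\psi_j$ belong to $\cD$, and $\{\varphi_k\}$ is a realization.

Take $z\ne0$ in the kernels of $F_1,\dots,F_m$. If $\|x\|<1$ and $|F_k(x)|\le b_k$ for all $k$, then the line $x+\R z$ meets the unit sphere at two elements of $\cD$, and $x$ lies between them. This applies to $f$ and to all $x$ near $0$. Hence $\cD$ spans $X$ and $f\in\cA_1(\cD,1)$.

The convex function $\theta\mapsto\|t_ku_0+\theta u_k\|$ is at most $\|u_0\|$ at $0$, equals $1$ at $1$, and is within $\eta$ of $1$ at $\theta_k$. Therefore $|\theta_k-1|\le\eta/(1-\|u_0\|)$. By linear independence, there is a constant $C$, independent of $\eta$, such that for all $w=\sum c_k(t_kx_0+x_k)$,
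$$
\Big\|w-\sum c_k\psi_k\Big\|\le C\eta\|w\|\le C\eta(1+\|f-w\|).
$$
So $\|f-\sum c_k\psi_k\|\ge(1-C\eta)\|f-w\|-C\eta$, and it remains to take $\eta$ small.
\end{Proof}

\section{The Hilbert space case}\label{H}

Let $H$ be a Hilbert space. The Damped Rescaled Pure Greedy Algorithm ({\bf DRPGA}) alternates a step of the {\bf PGA} with a multiplication by a scalar.

\medskip
\noindent{\bf DRPGA}($\cD$):
\begin{itemize}
\item {\bf Step $0$}: Set $g_0:=0$.
\item {\bf Step $m$}: Find $\varphi_m\in\cD$ that maximizes $|\ip{f-g_{m-1}}{\varphi}|$ over $\cD$, and output
$$
f_m:=g_{m-1}+\ip{f-g_{m-1}}{\varphi_m}\varphi_m.
$$
\item If $f_m=f$, all later outputs are $f$. Otherwise, go to Step $m+1$ with
$$
g_m:=s_mf_m,\qquad s_m:=\frac{m\ip f{f_m}}{m\|f_m\|^2+\ip f{f_m}^2/\|f\|^2}.
$$
\end{itemize}
\medskip
Without the second term in the denominator, $\{g_m\}$ would be the sequence generated by the {\bf RPGA}.

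\begin{theorem}\label{TH}
Let $f\in\cA_1(\cD)\subset H$ and $M:=|f|_{\cA_1(\cD)}$. Then the errors of the {\bf DRPGA}$(\cD)$ obey
\begin{equation}\label{HB}
e_m\le\Big(\frac1{\|f\|^2}+\frac m{M^2-\|f\|^2}\Big)^{-1/2}\le\frac M{1+\sqrt m},\qquad m=1,2,\dots
\end{equation}
\end{theorem}

\begin{Proof}
The second inequality is the Cauchy--Schwarz inequality. For the first, we may assume by homogeneity that $\|f\|=1$. With $a:=M^{-2}\in(0,1]$, it reads
\begin{equation}\label{ind}
e_m^2\le\frac{1-a}{1+(m-1)a}.
\end{equation}
The choice of $\varphi_{m+1}$ and \eqref{dual} give
\begin{equation}\label{step}
e_{m+1}^2=\|f-g_m\|^2-\ip{f-g_m}{\varphi_{m+1}}^2\le\|f-g_m\|^2-a\ip{f-g_m}f^2 .
\end{equation}
In particular $e_1^2\le1-a$, which is \eqref{ind} for $m=1$.

Suppose that \eqref{ind} holds for some $m$ and that $f_m\neq f$. Since $e_m<1$, we have $f_m\ne0$. Put $c:=\ip f{f_m}^2/\|f_m\|^2$. The squared distance from $f$ to the line through $f_m$ is $1-c$, so $1-c\le e_m^2$. The right side of \eqref{ind} decreases continuously to $0$ as $a$ increases to $1$. Hence there is $b\in[a,1]$ with
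$$
1-c=\frac{1-b}{1+(m-1)b},\qquad\text{that is,}\qquad c=\frac{mb}{1+(m-1)b}.
$$
The element $g_m$ is the projection of $f$ onto that line, multiplied by
$$
\theta:=\frac m{m+c}=\frac{1+(m-1)b}{1+mb}.
$$
Consequently,
$$
\ip f{g_m}=\theta c=\frac{mb}{1+mb},\qquad \|g_m\|^2=\theta^2c=\frac{mb(1+(m-1)b)}{(1+mb)^2}.
$$
Substituting in \eqref{step}, we find
$$
e_{m+1}^2\le\Phi(b):=\frac{1-a+mb-mb^2}{(1+mb)^2}.
$$
On $[a,1]$ we have
$$
\Phi'(b)=-\frac{m\big(1+mb+2(b-a)\big)}{(1+mb)^3}<0 .
$$
Thus $e_{m+1}^2\le\Phi(a)=(1-a)/(1+ma)$, which completes the induction.
\end{Proof}

Next, we check that no method of $m$-term approximation has a better guarantee. Below, $h_0,h_1,\dots$ are the coordinate vectors of a sequence space.

\begin{theorem}\label{THlow}
For each $\mu\in(0,1)$ there are a dictionary $\cD\subset\ell_2$ and an element $f$ with $\|f\|=\mu$ and $|f|_{\cA_1(\cD)}=1$, such that
$$
\sigma_m(f,\cD)=\Big(\frac1{\mu^2}+\frac m{1-\mu^2}\Big)^{-1/2},\qquad m=1,2,\dots
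$$
For $\mu^2=1/(1+\sqrt m)$, this number equals $1/(1+\sqrt m)$.
\end{theorem}

\begin{Proof}
Let $f:=\mu h_0$, $\psi_k:=f+\sqrt{1-\mu^2}\,h_k$ and $\cD:=\{\psi_k\}_{k\ge1}$. The averages $\frac1n\sum_{k\le n}\psi_k$ tend to $f$, so $\cD$ is a dictionary and $|f|_{\cA_1(\cD)}\le1$. Equality follows from \eqref{dual} with $F=\ip f\cdot$. For $m$ coefficients $c_k$ with sum $S$,
$$
\Big\|f-\sum c_k\psi_k\Big\|^2=\mu^2(1-S)^2+(1-\mu^2)\sum c_k^2\ge\mu^2(1-S)^2+(1-\mu^2)\frac{S^2}m,
$$
with equality when the $c_k$ are equal. Minimizing over $S$ gives the formula.
\end{Proof}

\begin{remark}\rm
The damping cannot be omitted. Let $a_0:=1/2$, $a_k:=a_{k-1}-a_{k-1}^2$, and
$$
f:=\sum_{k\ge1}a_{k-1}h_k,\qquad\cD:=\{h_k\}_{k\ge1}\cup\{f\pm h_0/\sqrt2\}.
$$
The tail $r_m:=\sum_{k>m}a_{k-1}h_k$ satisfies $\|r_m\|^2=a_m$. In particular, $\cD$ is a dictionary and $f\in\cA_1(\cD,1)$. Moreover, $\sup_{\varphi\in\cD}|\ip{r_m}\varphi|=a_m=\ip{r_m}{h_{m+1}}$. So the {\bf RPGA} and the Orthogonal Greedy Algorithm may both select $h_1,h_2,\dots$, and then $e_m^2=a_m$. From $a_k^{-1}=a_{k-1}^{-1}+(1-a_{k-1})^{-1}$ we get first $a_k\le1/(k+2)$, and then
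$$
e_m^{-2}\le m+2+\sum_{k=1}^m\frac1k<(1+\sqrt m)^2,\qquad m\ge2 .
$$
\end{remark}

\section{The weak algorithm for Hilbert spaces}\label{WH}

If the maximum in the {\bf DRPGA} is attained only up to a fixed factor $t\in(0,1]$, then \eqref{step} holds with $a=t^2/M^2$. So \eqref{HB} holds with $M/t$ in place of $M$, and the algorithm needs neither $t$ nor $M$. For a general weakness sequence, we use a number $M>\|f\|$ with $f\in\cA_1(\cD,M)$ as an input.

\medskip
\noindent{\bf WDRPGA}($\{t_k\},M,\cD$):
\begin{itemize}
\item {\bf Step $0$}: Set $f_0:=g_0:=0$.
\item {\bf Step $m$}: Find $\varphi_m\in\cD$ with $|\ip{f-g_{m-1}}{\varphi_m}|\ge t_m\sup_{\varphi\in\cD}|\ip{f-g_{m-1}}\varphi|$, and output
$$
f_m:=g_{m-1}+\ip{f-g_{m-1}}{\varphi_m}\varphi_m.
$$
\item If $f_m=f$, all later outputs are $f$. Otherwise, go to Step $m+1$ with
$$
g_m:=s_mf_m,\qquad s_m:=\frac{(M^2-t_{m+1}^2\|f\|^2)\ip f{f_m}}{M^2\|f_m\|^2-t_{m+1}^2\ip f{f_m}^2}.
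$$
\end{itemize}

\begin{theorem}\label{TWH}
Let $f\in\cA_1(\cD,M)\subset H$ and $M>\|f\|$. Then the errors of the {\bf WDRPGA} obey
\begin{equation}\label{WHB}
e_m\le\Big(\frac1{\|f\|^2}+\sum_{k=1}^m\frac{t_k^2}{M^2-t_k^2\|f\|^2}\Big)^{-1/2},\qquad m\ge1.
\end{equation}
If $H$ is infinite dimensional, no greedy method guarantees a smaller bound for any values of $m$, $\{t_k\}$, $\|f\|$ and $M$.
\end{theorem}

\begin{Proof}
Let $\|f\|=1$, assume \eqref{WHB} for some $m\ge0$, and put $a:=t_{m+1}^2/M^2<1$. Define $c$ as in the proof of Theorem \ref{TH}, with $c:=0$ if $m=0$. Then $\ip f{g_m}=\theta c$ and $\|g_m\|^2=\theta^2c$, where now $\theta=(1-a)/(1-ac)$. Inequality \eqref{step} holds with the present $a$, and gives
$$
e_{m+1}^2\le1-a-2\theta c(1-a)+\theta^2c(1-ac)=\frac{(1-a)(1-c)}{1-ac}.
$$
Hence $e_{m+1}^{-2}\ge\frac1{1-c}+\frac a{1-a}\ge e_m^{-2}+\frac a{1-a}$, which is \eqref{WHB} for $m+1$.

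For the lower estimate, normalize instead $M=1$ and $\|f\|=\mu<1$. Let $u_0:=\mu h_0$ and $u_k:=(1-t_k^2\mu^2)^{1/2}h_k$. Lemma \ref{resist} applies, because $x_k$ can be taken orthogonal to any finite set. Finally,
$$
\Big\|u_0-\sum c_k(t_ku_0+u_k)\Big\|^2=\mu^2\Big(1-\sum c_kt_k\Big)^2+\sum c_k^2(1-t_k^2\mu^2),
$$
and by the Cauchy--Schwarz inequality this is at least the square of the right side of \eqref{WHB}.
\end{Proof}

\section{The Banach space case}\label{B}

We now assume that the modulus of smoothness of $X$ satisfies
$$
\rho(u):=\sup_{\|x\|=\|y\|=1}\frac{\|x+uy\|+\|x-uy\|}2-1\le\gamma u^q,\qquad u>0,
$$
where $1<q\le2$. Each $x\ne0$ then has a unique norming functional $F_x$, that is, $\|F_x\|=1$ and $F_x(x)=\|x\|$. For $L_p$ and $\ell_p$, one can take $q=p$, $\gamma=1/p$ if $1<p\le2$, and $q=2$, $\gamma=(p-1)/2$ if $2\le p<\infty$, see \cite{DGDS}. We set
$$
R:=2^{1/(q-1)},\qquad\kappa:=(R-1)^{q-1}.
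$$
Thus $K(\gamma,q)^q=q\gamma\kappa$, $R^q=2R$, and $R=2^{q'-1}\ge q'$.

The modulus $\rho$ controls a symmetric difference, while the algorithm needs a one-sided estimate. The usual passage between the two, used in \cite{P,Tbook}, costs a factor $2$. The following lemma lowers this factor to $\kappa$ for small steps.

\begin{lemma}\label{one}
Let $K=K(\gamma,q)$, $\|x\|=\|y\|=1$ and $\beta:=F_x(y)\ge0$. Then
\begin{equation}\label{S}
\|x-sy\|\le1-s\beta+\frac{K^q}q\Big(1-\frac{s\beta}{q'}\Big)^{1-q}s^q\qquad\text{whenever } s>0,\ s\beta<q'.
\end{equation}
\end{lemma}

\begin{Proof}
The function $g(v):=\|x-vy\|-1+v\beta$ is nonnegative on $\R$, and $g(v)+g(-v)\le2\gamma|v|^q$. So $A:=\sup_{0<v\le s}g(v)/v^q$ is finite. Let $w:=1-s\beta/q'$ and $0<v\le s/R$. Then $\|x-vy\|\ge1-s\beta/R\ge w$. The definition of $\rho$, used at the point $x-vy$ with the increment $(R-1)vy$, gives
$$
g(Rv)+g((2-R)v)-2g(v)\le2\gamma w^{1-q}(R-1)^qv^q .
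$$
We drop the nonnegative second term, divide by $v^q$ and take the supremum over $v$. This yields
$$
R^qA\le2A+2\gamma w^{1-q}(R-1)^q .
$$
Since $R^q=2R$, we get $A\le\gamma\kappa w^{1-q}$, which implies \eqref{S}.
\end{Proof}

Let $K$ be any constant for which \eqref{S} holds in $X$. The next algorithm differs from the weak algorithm of \cite{P} only in the value of $\lambda_m$.

\medskip
\noindent{\bf WRPGA}$_K$($\{t_k\},\cD$):
\begin{itemize}
\item {\bf Step $0$}: Set $f_0:=0$.
\item {\bf Step $m$}: Let $F:=F_{f-f_{m-1}}$ and find $\varphi_m\in\cD$ with $|F(\varphi_m)|\ge t_m\|F\|_\cD$. Compute
$$
z_m:=\Big(\frac{|F(\varphi_m)|}K\Big)^{q'},\qquad\lambda_m:=\frac{\|f-f_{m-1}\|}{F(\varphi_m)}\cdot\frac{z_m}{1+z_m/q'},\qquad\hat f_m:=f_{m-1}+\lambda_m\varphi_m .
$$
Output $f_m:=s_m\hat f_m$, where $s_m$ minimizes $\|f-s\hat f_m\|$ over $s\in\R$.
\item If $f_m=f$, all later outputs are $f$. Otherwise, go to Step $m+1$.
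\end{itemize}
\medskip
Here $F(\varphi_m)\ne0$, because $\cD$ has dense span.

\begin{theorem}\label{TB}
Let $\rho(u)\le\gamma u^q$, $1<q\le2$, and let $K$ be $K(\gamma,q)$ or any other constant for which \eqref{S} holds in $X$. For $f\in\cA_1(\cD)$ and $M:=|f|_{\cA_1(\cD)}$, the errors of the {\bf WRPGA}$_K$ obey
\begin{equation}\label{BB}
e_m\le\Big(\|f\|^{-q'}+(KM)^{-q'}\sum_{k=1}^mt_k^{q'}\Big)^{-1/q'}\le KM\Big(\sum_{k=1}^mt_k^{q'}\Big)^{-1/q'},\qquad m\ge1 .
\end{equation}
\end{theorem}

\begin{Proof}
Suppose that $e_{m-1}>0$. The element $f_{m-1}$ is a best approximation to $f$ from its own span. By the Hahn--Banach theorem and the uniqueness of the norming functional, $F(f_{m-1})=0$. Thus $F(f)=e_{m-1}$, and \eqref{dual} gives
$$
\beta:=|F(\varphi_m)|\ge t_me_{m-1}/M .
$$
Write $z:=z_m$ and $w:=(1+z/q')^{-1}$. We apply \eqref{S} with
$$
x:=\frac{f-f_{m-1}}{e_{m-1}},\qquad y:=\sign(F(\varphi_m))\varphi_m,\qquad s:=\frac{wz}\beta .
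$$
Then $f-\hat f_m=e_{m-1}(x-sy)$, $1-s\beta/q'=w$ and $(Kz/\beta)^q=z$. Therefore
$$
\frac{e_m}{e_{m-1}}\le\|x-sy\|\le1-wz+\frac{wz}q=w .
$$
Since $w^{-q'}\ge1+z$, we obtain
$$
e_m^{-q'}\ge e_{m-1}^{-q'}(1+z)\ge e_{m-1}^{-q'}+\Big(\frac{t_m}{KM}\Big)^{q'} .
$$
Summation over the steps gives \eqref{BB}.
\end{Proof}

Apart from the selection rule, the proof uses only $F(f_{m-1})=0$ and $e_m\le\|f-\hat f_m\|$. So \eqref{BB} also holds for the Weak Chebyshev Greedy Algorithm and the Weak Greedy Algorithm with Free Relaxation. We now show that $K(\gamma,q)$ is optimal even for best $m$-term approximation.

\begin{theorem}\label{TBlow}
Let $\varepsilon>0$. Assume either that $q=2$ and $\gamma\ge1/2$, or that $1<q<2$ and $\gamma$ is sufficiently large in terms of $q$ and $\varepsilon$. Then there are a Banach space with $\rho(u)\le\gamma u^q$, a dictionary $\cD$ in it, and $f\in\cA_1(\cD,1)$ such that
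$$
\liminf_{m\to\infty}m^{1/q'}\sigma_m(f,\cD)\ge(1-\varepsilon)K(\gamma,q).
$$
\end{theorem}

\begin{Proof}
We renorm $\ell_q$ so that the coordinate vectors keep norm close to $1$, while their long sums become as large as the smoothness allows. We start from the inequality
\begin{equation}\label{scalar}
(a+b)_+^q+(a-b)_+^q-2a_+^q\le2\kappa^{-1}|b|^q,\qquad a,b\in\R .
\end{equation}
It suffices to check it for $b=1$. The left side is nondecreasing for $a\le0$. It is nonincreasing for $a\ge1$, since $t^{q-1}$ is concave. On $[0,1]$, its derivative $q((a+1)^{q-1}-2a^{q-1})$ is positive before $a=1/(R-1)$ and negative after it. The value at this point is $2a^{q-1}=2/\kappa$.

For $0<\delta<1$ and $x\in\ell_q$, define
$$
P(x):=\inf_{z\in\ell_1}\big(\|(x-z)_+\|_q^q+\delta^q\|z\|_1^q\big)^{1/q}.
$$
This functional is sublinear, $P(x)\le\|x\|_q$, and $P(\pm h_k)\le\delta$. Using the same $z$ for $x$ and $x\pm y$, we deduce from \eqref{scalar} that
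\begin{equation}\label{Psm}
\tfrac12\big(P(x+y)^q+P(x-y)^q\big)\le P(x)^q+\kappa^{-1}\|y\|_q^q .
\end{equation}
For a set $\Lambda$ of $m$ indices, $\sum_{k\in\Lambda}x_k\le m^{1/q'}\|(x-z)_+\|_q+\|z\|_1$. So H\"older's inequality gives
\begin{equation}\label{Plow}
\sum_{k\in\Lambda}x_k\le(m+\delta^{-q'})^{1/q'}P(x).
\end{equation}
Next, we construct an equivalent, permutation invariant norm $N$ on $\ell_q$, with $\rho(u)\le\gamma u^q$ and
\begin{equation}\label{N}
N(x)\ge\max\{\|x\|_q,\,LP(x)\},\qquad N(h_k)\le1+2L\delta ,
\end{equation}
where $L\ge(1-\varepsilon/2)K(\gamma,q)$ does not depend on $\delta$.

\emph{The case $q=2$.} Let $Q$ be the seminorm defined as $P$, but with $x-z$ in place of $(x-z)_+$. Then $P\le Q\le\|\cdot\|_2$ and $Q(h_k)\le\delta$. Put
$$
N(x)^2:=\|x\|_2^2+(2\gamma-1)Q(x)^2,\qquad L:=\sqrt{2\gamma}=K(\gamma,2).
$$
Then \eqref{N} holds. By the parallelogram law, $Q$ satisfies \eqref{Psm} with $\kappa=1$, and so
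$$
\tfrac12\big(N(x+y)^2+N(x-y)^2\big)\le N(x)^2+2\gamma N(y)^2 .
$$
Hence $\rho(u)\le\sqrt{1+2\gamma u^2}-1\le\gamma u^2$.

\emph{The case $q<2$.} A large $\gamma$ can be written as $\gamma=3^{q/r}(r^2/q+r)$ with a large $r\ge2$. Let $L:=(\kappa r^2)^{1/q}$, and note that $L/K(\gamma,q)\to1$ as $r\to\infty$. Put
$$
A(x):=\big(LP(x),\,LP(-x),\,\|x\|_q\big)\in\R^3,\qquad N(x):=\|A(x)\|_r .
$$
Then $N$ is a norm that satisfies \eqref{N}. Let $N(x)=1$ and $N(y)=u$, and write $A(x\pm y)=w\pm d$ with $w,d\in\R^3$. Each coordinate $A_i$ is sublinear and at most $N$, so $w_i\ge A_i(x)$ and $|d_i|\le u$. By \eqref{Psm} for $i=1,2$, and by Clarkson's inequality $|a+b|^q+|a-b|^q\le2|a|^q+2|b|^q$ for $i=3$,
$$
w_i^q\le\tfrac12\big(A_i(x+y)^q+A_i(x-y)^q\big)\le A_i(x)^q+r^2u^q .
$$
The triangle inequality in $\ell_{r/q}$ now gives
$$
1\le\|w\|_r\le(1+3^{q/r}r^2u^q)^{1/q}\le1+3^{q/r}r^2u^q/q .
$$
The modulus of smoothness of $\ell_r$ at $s$ is at most $\min\{s,(r-1)s^2/2\}\le rs^q$. Hence
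$$
\tfrac12\big(N(x+y)+N(x-y)\big)\le\|w\|_r+r\|d\|_r^q\le1+3^{q/r}(r^2/q+r)u^q=1+\gamma u^q .
$$

In both cases, let $f:=\delta h_0/N(h_0)$ and $\psi_k:=f+\theta h_k$, $k\ge1$, where $\theta>0$ is such that $N(\psi_k)=1$. By \eqref{N}, $\theta\ge(1-\delta)/(1+2L\delta)$. The averages of the $\psi_k$ tend to $f$, so $\cD:=\{\psi_k\}$ is a dictionary and $f\in\cA_1(\cD,1)$. Consider an $m$-term sum $g=\sum_{k\in\Lambda}c_k\psi_k$, and let $S:=\sum c_k$. The zeroth coordinate of $g-f$, together with \eqref{Plow} and \eqref{N}, shows that
$$
1-S\le\frac{N(g-f)}{\|f\|_q},\qquad S\le\frac{(m+\delta^{-q'})^{1/q'}}{L\theta}N(g-f).
$$
Adding these inequalities, we obtain $\liminf m^{1/q'}\sigma_m(f,\cD)\ge L\theta$. It remains to take $\delta$ small.
\end{Proof}

\section{The weak algorithm for $L_p$ spaces}\label{Lp}

The spaces in Theorem \ref{TBlow} were built for the purpose. We now turn to $L_p=L_p[0,1]$, $1<p<\infty$. Let $q:=\min\{p,2\}$, $p':=p/(p-1)$, and
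$$
K_p:=\sqrt{p-1}\quad(p\ge2),\qquad K_p^p:=\max_{x\ne0}\frac{|1+x|^p-1-px}{|x|^p}\quad(1<p<2).
$$
The last quotient tends to $0$ at $0$ and to $1$ at $\pm\infty$, and it exceeds $1$ for large negative $x$. So the maximum is attained at some point $x_*$.

Inequality \eqref{S} holds in $L_p$ with $K=K_p$. For $p\ge2$, this is Lemma \ref{one}. For $p<2$, write $J(a):=|a|^{p-1}\sign a$, a notation that we use for all $p$ below. The definition of $K_p$ gives $|a-b|^p\le|a|^p-pJ(a)b+K_p^p|b|^p$. By integration, $\|x-sy\|^p\le1-ps\beta+K_p^ps^p$. Hence $\|x-sy\|\le1-s\beta+K_p^ps^p/p$, which implies \eqref{S}.

Fix a weakness sequence and put $T_m:=\sum_{k=1}^mt_k^{q'}$. Let $E_m$ be the infimum, over all greedy methods in $L_p$, of the supremum of $e_m$ over all dictionaries $\cD$, all $f\in\cA_1(\cD,1)$ and all realizations.

\begin{theorem}\label{TLp}
In $L_p$, $1<p<\infty$, the {\bf WRPGA}$_{K_p}$ satisfies $e_m\le K_p|f|_{\cA_1(\cD)}T_m^{-1/q'}$ for all $m\ge1$. If $T_m\to\infty$, then
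$$
\lim_{m\to\infty}T_m^{1/q'}E_m=K_p .
$$
\end{theorem}

\begin{Proof}
The upper estimates follow from Theorem \ref{TB}. For the lower one, we apply Lemma \ref{resist} to the differences of a product martingale.

For each small $\delta>0$, we first find a two-valued random variable $\xi$ with mean zero, such that $A:=\E|1+\xi|^p$ and $B:=\E J(1+\xi)$ satisfy $A=1+O(\delta)$ and
\begin{equation}\label{xi}
A-B=\delta+O(\delta^2),\qquad BA^{-1/p'}=1-\frac\delta{q'}+O(\delta^2),\qquad\|\xi\|_p=(1+o(1))\frac{\delta^{1/q}}{K_p}.
\end{equation}
Note that $A-B=\E\,\xi J(1+\xi)$. If $p\ge2$, take $\xi=\pm\sqrt{\delta/(p-1)}$ with equal probabilities. Taylor's formula gives $A=1+p\delta/2+O(\delta^2)$ and $B=1+(p-2)\delta/2+O(\delta^2)$, and \eqref{xi} follows. If $p<2$, let $\xi=x_*$ with probability $\nu:=\delta/(K_p|x_*|)^p$, and $\xi=-\nu x_*/(1-\nu)$ otherwise. Differentiation at the maximum point gives $J(1+x_*)-1=K_p^pJ(x_*)$. Therefore
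\begin{align*}
A&=1+\nu(|1+x_*|^p-1-px_*)+O(\nu^2)=1+\delta+O(\delta^2),\\
A-B&=\nu x_*\big(J(1+x_*)-1\big)+O(\nu^2)=\delta+O(\delta^2).
\end{align*}
Also $\|\xi\|_p^p=\nu|x_*|^p(1+O(\nu^{p-1}))$, so \eqref{xi} holds again.

For a large $n$, put $\tau_0:=n$, $\tau_k:=n+T_k$ and $\delta_k:=t_k^{q'}/\tau_k$. Then
$$
\delta_k\le\frac1n,\qquad1-\delta_k=\frac{\tau_{k-1}}{\tau_k},\qquad\sum_k\delta_k^2\le\sum_k\Big(\frac1{\tau_{k-1}}-\frac1{\tau_k}\Big)\le\frac1n .
$$
Let $\xi_1,\dots,\xi_m$ be independent variables as above, with parameters $\delta_k$ and moments $A_k,B_k$. From now on, $o(1)$ refers to $n\to\infty$ and is uniform in $k$ and $m$. By \eqref{xi},
$$
\Pi_k:=\prod_{j=k+1}^mB_jA_j^{-1/p'}=(1+o(1))\Big(\frac{\tau_k}{\tau_m}\Big)^{1/q'},\qquad0\le k\le m .
$$
Define $S_0:=1$, $S_k:=S_{k-1}(1+\xi_k)$ and $d_k:=S_{k-1}\xi_k/\|S_{k-1}\xi_k\|_p$. Let $G$ be the norming functional of $S_m$, that is, $G(v)=\E[vJ(S_m)]\prod_{j\le m}A_j^{-1/p'}$. Since $J$ is multiplicative, independence gives
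$$
G(1)=\Pi_0=(1+o(1))\,n^{1/q'}\tau_m^{-1/q'},\qquad G(d_k)=\frac{A_k-B_k}{\|\xi_k\|_pA_k^{1/p'}}\,\Pi_k=(1+o(1))K_pt_k\tau_m^{-1/q'} .
$$
Given $\varepsilon\in(0,1)$, we can therefore fix $n$, independent of $m$, such that
$$
\varepsilon G(1)\ge K_p\tau_m^{-1/q'},\qquad G(d_k)\ge(1-\varepsilon)K_pt_k\tau_m^{-1/q'},\quad1\le k\le m .
$$

Put $b:=(1-\varepsilon)^2K_p\tau_m^{-1/q'}$. Let $u_0$ be the constant function $b/G(1)$, and let $v_k:=-t_kb\,d_k/G(d_k)$. Then $\|u_0\|_p<\varepsilon$ and $\|v_k\|_p\le1-\varepsilon$, so $\|t_ku_0+v_k\|_p<1$. Take symmetric random signs $\zeta_k$, independent of each other and of the $\xi_j$, and set
$$
u_k:=v_k+\alpha_k\zeta_k,
$$
with $\alpha_k>0$ chosen so that $\|t_ku_0+u_k\|_p=1$. The signs make $u_0,\dots,u_m$ linearly independent. Since $G(\zeta_k)=0$, we have $G(t_ku_0+u_k)=0$, and hence
$$
\dist\big(u_0,\Span\{t_ku_0+u_k\}_{k=1}^m\big)\ge G(u_0)=b .
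$$

To verify the remaining hypothesis of Lemma \ref{resist}, we realize the pairs $(\xi_k,\zeta_k)$ on $[0,1]$ one after another. The first $k-1$ pairs divide $[0,1]$ into finitely many sets $I$. Suppose that functionals $F_1,\dots,F_k\in L_{p'}$ are named. By Lyapunov's theorem, a finite nonatomic measure with values in $\R^{k+1}$ has convex range. We apply it repeatedly to $(dx,F_1dx,\dots,F_kdx)$. In this way we split each $I$ into four parts, whose vector measures are that of $I$ multiplied by the probabilities of the four values of $(\xi_k,\zeta_k)$. We assign these values on the four parts.

The joint distribution of the pairs is the required one, so the resulting functions $x_0,\dots,x_m$ are an isometric copy of $u_0,\dots,u_m$. Moreover, $\int_IF_ix_k$ equals $\int_IF_i$ times the conditional mean of $u_k$ on $I$, which is zero. Thus $F_i(x_k)=0$ for $i\le k$.

Lemma \ref{resist} now gives $E_m\ge(1-\varepsilon)^2K_p(n+T_m)^{-1/q'}$ for all $m$. We let $m\to\infty$ and then $\varepsilon\to0$.
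\end{Proof}

\begin{remark}\rm
In contrast to Theorems \ref{THlow} and \ref{TBlow}, this lower estimate does not extend in general to best $m$-term approximation. In $L_4$, write a finite convex combination $f$ of elements of $\pm\cD$ as the mean of a random element of $\pm\cD$. The fourth moment of an average of $m$ independent copies gives $\sigma_m(f,\cD)^4\le3m^{-2}+16m^{-3}$. So best approximation has asymptotic constant at most $3^{1/4}$, while the constant for greedy methods is exactly $3^{1/2}$.
\end{remark}

\end{document}
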